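# Estimability of Error Distributions and Inefficiency with Arbitrary Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**: Eliminating fixed effects can conceal the non-Gaussian shape of the errors on which efficiency measurement relies. This paper determines, for every design, what can still be learned. Let $M$ be the residual projection and let $S_k=\sum_{i,j}M_{ij}^k$. The minimax mean squared error for the $k$th error cumulant has exact order $1/(1+S_k)$, with constants that depend only on $k$. An error distribution determined by its moments can be estimated consistently if and only if $S_k\to\infty$ for every $k\ge2$. The inefficiency scale of a normal–half-normal frontier can be estimated consistently if and only if $S_3+S_4\to\infty$. We obtain its minimax rate, including at zero inefficiency, and show that the invariant posterior attains this rate at interior points. With $n$ observations and $q$ fixed effects, the error distribution is estimable in all designs exactly when $n-2q\to\infty$. Inefficiency is estimable in all designs exactly when $(n-q)/n^{3/4}\to\infty$. For two-way designs, the sharp exponent is $2/3$.

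## 1 Introduction

Stochastic frontier analysis separates inefficiency from noise through the shape of a regression error (Aigner, Lovell and Schmidt, 1977). Panel applications add fixed effects so that persistent heterogeneity is not counted as inefficiency (Greene, 2005; Chen, Schmidt and Wang, 2014). These two steps work against each other. Each residual is a weighted sum of many errors, and such sums tend to look Gaussian.

Nie, Pan and Zhang (2026) combine two-way effects with a Gaussian process (GP) frontier. Their identification argument recovers both error scales from the second and fourth cumulants of one contrast, and it applies to any nuisance design that leaves a residual degree of freedom. They caution that this is a population statement, and they do not establish consistency. Their argument raises the question studied here: in which designs can inefficiency, or the whole error distribution, be learned from a single sample?

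Earlier answers cover particular designs. When the number $q$ of coefficients is small relative to the sample size $n$, the empirical distribution of the residuals is consistent (Bickel and Freedman, 1983; Mammen, 1996). It can fail when $q/n$ has a positive limit. For that regime, El Karoui and Purdom (2018) propose a deconvolution method tailored to Gaussian regressors. Panel methods exploit independent replications of a small block of observations (Kotlarski, 1967; Horowitz and Markatou, 1996; Arellano and Bonhomme, 2012).

The closest work on frontiers is Zhang (2026). Following the cross-sectional analysis of Lee (1993), it derives the local experiment at zero inefficiency for $N$ independent units with bounded histories. The rate is $N^{-1/8}$ with two periods and $N^{-1/6}$ with more. That paper also treats mixtures of history lengths and shows that local period effects can cancel the skewness signal. For general regressions, sums of third and fourth powers of the entries of the residual projection appear in Anscombe (1961). Pukelsheim (1980) and McCullagh and Pregibon (1987) study polynomial estimators of low-order cumulants and their optimality under normality. To our knowledge, no necessary and sufficient condition for consistency, and no matching lower bound over all estimators, has been available beyond the variance for an arbitrary design.

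We obtain three sets of results. First, we find the minimax risk of every error cumulant in every design, up to constants that do not depend on the design. This yields a necessary and sufficient condition for estimating the error distribution. No balance, sparsity, leverage bound, or block structure is assumed.

Second, we characterize the designs in which inefficiency is estimable and find the minimax rate at every level of inefficiency. At interior parameter values, the posterior based on the invariant likelihood is rate optimal whenever consistent estimation is possible.

Third, we determine how many fixed effects can be allowed when nothing else is known about the design. In particular, the classical requirement $q/n\to0$ can be replaced by $n-2q\to\infty$ for errors determined by their moments, and by no weaker condition on $q$.

Section 2 treats cumulants and the error distribution. Section 3 treats inefficiency, Section 4 gives the dimension thresholds, and Section 5 concludes. Appendices A–C contain the proofs.

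## 2 Error distributions with arbitrary fixed effects

This section introduces one measure of effective sample size for each cumulant and shows that these measures determine what is estimable.

### 2.1 Model and orthogonal contrasts

Conditional on the inputs, let
$$
y=D\delta+f_X+\varepsilon,\qquad f_X\sim N(0,K),\qquad \varepsilon_i\overset{\text{iid}}{\sim}G. \tag{1}
$$
The $n\times q$ matrix $D$ is known and has rank $q<n$, and $\delta\in\mathbb R^q$ is unrestricted. The column space $\mathcal C(D)$ contains $\mathbf 1_n$. The law $G$ has mean zero and cumulants $\kappa_k=\kappa_k(G)$. The vector $f_X$ is independent of $\varepsilon$, and $K$ is a known positive semidefinite matrix. We call $(n,D,K)$ the *design*.

The leading case is $K=0$, the ordinary linear model. The columns of $D$ may then include multiway effects on an unbalanced panel, unit-specific trends, and translog regressors. A nonzero $K$ gives the GP-integrated model of Nie, Pan and Zhang (2026), with the kernel held fixed and the intercept moved from the frontier to $D$. Probabilities then average over $f_X$. Section 4.3 treats a nonrandom unknown frontier.

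Let $r=n-q$ and let the columns of $R$ be an orthonormal basis of $\mathcal C(D)^\perp$. The law $\mathsf P_G$ of the contrasts $W=R'y$ does not depend on $\delta$.

Along a sequence of designs, a target $\vartheta(G)$ in a metric space is *estimable* over a class of laws if there are estimators $\widehat\vartheta_n(y)$ such that
$$
\sup_\delta\Pr\nolimits_{\delta,G}\{d(\widehat\vartheta_n,\vartheta(G))>\eta\}\to0
$$
for each $G$ in the class and each $\eta>0$. For distributions, $d$ is the Lévy metric. Estimators may use all of $y$, and no uniformity in $G$ is required.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_m$ for the $L^m$ norm of a random variable. Total variation and quadratic Wasserstein distances are denoted by $d_{TV}$ and $\mathcal W_2$.

### 2.2 Residual degrees of freedom of order $k$

Define
$$
M=R\{R'(I_n+K)R\}^{-1}R',\qquad
S_k=\sum_{i,j=1}^nM_{ij}^k=\mathbf 1_n'M^{\odot k}\mathbf 1_n,\qquad k\ge2,
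$$
where $M^{\odot k}$ is the $k$th Hadamard power. The entries keep their signs, but $S_k\ge0$ by the Schur product theorem. When $K=0$, $M$ is the usual residual projection and $S_2=r$. Thus $S_k$ extends the residual degrees of freedom to higher orders.

### 2.3 Recursive cumulant estimators

Let $e=My$ and $a_j=M^{\odot j}\mathbf 1_n$ for $j\ge2$. For trial cumulants $z=(z_2,z_3,\ldots)$, define $A_{k,i}(z)$ by the formal power series
$$
\sum_{k\ge0}A_{k,i}(z)\frac{t^k}{k!}
=\exp\Big\{te_i-(MKM)_{ii}\frac{t^2}{2}-\sum_{j\ge2}z_ja_{j,i}\frac{t^j}{j!}\Big\}. \tag{2}
$$
At the true cumulants, these are the Appell polynomials of $e_i$. The sum $\sum_iA_{k,i}(z)$ involves only $z_2,\ldots,z_k$ and is affine in $z_k$ with slope $-S_k$. For $k=2,3,\ldots$ in turn, set $\widehat\kappa_k=0$ if $S_k<1$. Otherwise let $\widehat\kappa_k$ solve
$$
\sum_{i=1}^nA_{k,i}(\widehat\kappa_2,\ldots,\widehat\kappa_k)=0. \tag{3}
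$$
For example, if $K=0$ and $S_3,S_4\ge1$, then $\widehat\kappa_2=e'e/r$ and
$$
\widehat\kappa_3=\frac1{S_3}\sum_i(e_i^3-3\widehat\kappa_2M_{ii}e_i),\qquad
\widehat\kappa_4=\frac1{S_4}\sum_i(e_i^4-6\widehat\kappa_2M_{ii}e_i^2-4\widehat\kappa_3a_{3,i}e_i+3\widehat\kappa_2^2M_{ii}^2).
$$
These low-order cases are close relatives of the classical statistics cited in Section 1.

### 2.4 Minimax risk and estimability

Let $\mathcal G$ be the class of mean-zero laws that have all moments and are determined by them. Let $\mathcal G_1\subset\mathcal G$ be the subclass with $\int e^{|x|}\,dG\le2$. The lower bounds rest on a family of laws along which exactly one cumulant moves.

**Proposition 1 (Varying a single cumulant).** *For each $k\ge2$ there are constants $\lambda_0,\sigma\in(0,1]$ and laws $G_\lambda\in\mathcal G_1$, $0\le\lambda\le\lambda_0$, such that*
$$
\kappa_j(G_\lambda)-\kappa_j(G_0)=\sigma^k\lambda\,\mathbf 1\{j=k\}.
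$$
*The laws are symmetric when $k$ is even. In every design,*
$$
d_{TV}(\mathsf P_{G_\lambda},\mathsf P_{G_0})\le\tfrac12\lambda S_k^{1/2}.
$$

*Proof.* See Appendix A.2.

**Theorem 1 (Minimax risk of the error cumulants).** *Fix $k\ge2$.*

1) *Let $m\ge2$ and suppose $G$ has all moments. In every design,*
$$
\|\widehat\kappa_k-\kappa_k\|_m\le C(1+S_k)^{-1/2}.
$$
*The constant depends only on $k$, $m$, and an upper bound on one absolute moment of $G$, whose order depends on $(k,m)$.*

2) *There are constants $0<c_k<C_k<\infty$, depending only on $k$, such that in every design*
$$
\frac{c_k}{1+S_k}\le\inf_{\widetilde\kappa}\ \sup_{\delta,\;G\in\mathcal G_1}E\{\widetilde\kappa(y)-\kappa_k(G)\}^2\le\frac{C_k}{1+S_k}.
$$

*Proof.* See Appendix A.3.

The rate for $\kappa_k$ involves no other $S_j$. It holds even if some lower cumulants used in (3) cannot be estimated. The reason is that $\kappa_j$ enters through $a_j$, and $\|a_j\|^2\le S_j$. A cumulant that is hard to learn therefore has correspondingly little effect on the later equations.

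**Theorem 2 (Estimability of the error distribution).** *Consider any sequence of designs.*

1) *The law $G$ is estimable over $\mathcal G$ if and only if $S_k\to\infty$ for every $k\ge2$.*

2) *It is estimable over the symmetric laws in $\mathcal G$ if and only if $S_k\to\infty$ for every even $k\ge2$.*

*In each case, the condition yields a mean-zero estimator $\widehat G$, based on $W$, with $\mathcal W_2(\widehat G,G)\to0$ in probability. Both equivalences also hold with $\mathcal G_1$ in place of $\mathcal G$.*

*Proof.* See Appendix A.4.

Necessity refers to the stated nonparametric classes. A parametric family can require fewer cumulants, as Section 3 shows.

**Corollary 1 (Resampling for all contrasts).** *Suppose $G\in\mathcal G$ and $S_k\to\infty$ for every $k\ge2$. Given $y$, draw $\varepsilon_1^*,\ldots,\varepsilon_n^*$ independently from $\widehat G$. Then*
$$
\sup_{\|w\|=1}\mathcal W_2\{\mathcal L(w'\varepsilon^*\mid y),\mathcal L(w'\varepsilon)\}\to0\quad\text{in probability}.
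$$

*Proof.* See Appendix A.4.

When $K=0$, the normalized error of every least squares contrast has the form $w'\varepsilon$. This includes an individual effect estimated from a few periods, whose distribution is not approximately normal. Ordinary residual resampling need not approximate all contrasts when $q/n$ has a positive limit (Bickel and Freedman, 1983).

## 3 Inefficiency and posterior inference

Now let the error be $v_i-u_i$, where $v_i\sim N(0,\sigma_v^2)$, $u_i=\sigma_uU_i$, and all components are independent. The $U_i$ are copies of a nonnegative variable $U$ with a known law. The intercept absorbs the mean, so (1) holds with
$$
\varepsilon_i=v_i+\sigma_u\zeta_i,\qquad \zeta_i=EU-U_i.
$$
Write $\chi_k$ for the cumulants of $\zeta_i$.

**Assumption 1 (Inefficiency law).** The variable $U$ has a log-concave density, and $\chi_3\ne0$ and $\chi_4\ne0$.

The half-normal and exponential laws satisfy this assumption. It is maintained throughout the section, and constants may depend on the law of $U$. For $\theta=(\sigma_u,\sigma_v)$,
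$$
\kappa_2(\theta)=\sigma_v^2+\chi_2\sigma_u^2,\qquad \kappa_k(\theta)=\chi_k\sigma_u^k\quad(k\ge3).
$$
Let $\mathsf P_\theta$ be the law of $W$, and define
$$
S_*=S_3+S_4,\qquad \rho(\theta,\theta')^2=\sum_{k=2}^4S_k\{\kappa_k(\theta)-\kappa_k(\theta')\}^2.
$$

### 3.1 Distance between contrast laws

The density of $W$ is an $n$-dimensional integral that need not factor over units. Three cumulants nevertheless control its dependence on $\theta$.

**Proposition 2 (Dimension-free comparison).** *For each $b>0$ there is a constant $C$ such that, in every design,*
$$
d_{TV}(\mathsf P_\theta,\mathsf P_{\theta'})\le C\rho(\theta,\theta')\qquad\text{whenever }\sigma_v,\sigma_v'\ge b.
$$

*Proof.* See Appendix B.1.

### 3.2 Estimability and the minimax rate

Fix $\bar\sigma\ge2$ and let $\Theta(s)=[s,\bar\sigma]\times[1/\bar\sigma,\bar\sigma]$. Let $\widehat\sigma_u$ be the smallest minimizer over $x\in[0,\bar\sigma]$ of $\sum_{k=3}^4S_k(\widehat\kappa_k-\chi_kx^k)^2$. With $1/0=\infty$, put
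$$
\epsilon_n(s)=\min\big\{1,\ S_3^{-1/6},\ S_4^{-1/8},\ s^{-2}S_3^{-1/2},\ s^{-3}S_4^{-1/2}\big\}.
$$

**Theorem 3 (Estimability of inefficiency).**

1) *There are positive constants $c,C$ such that, in every design and for every $s\in[0,\bar\sigma-1]$,*
$$
c\,\epsilon_n(s)^2\le\inf_{\widetilde\sigma}\ \sup_{\delta,\;\theta\in\Theta(s)}E\{\widetilde\sigma(y)-\sigma_u\}^2\le C\epsilon_n(s)^2.
$$
*The estimator $\widehat\sigma_u$ attains the upper bound for all $s$ simultaneously.*

2) *Along any sequence of designs, $\sigma_u$ is estimable over $\Theta(s)$ if and only if $S_*\to\infty$.*

*Proof.* See Appendix B.2.

For fixed $s>0$, the rate is $(1+S_*)^{-1/2}$. Thus $S_*$ is the effective sample size for inefficiency. At $s=0$, the theorem extends the sixth-root and eighth-root rates in Zhang (2026) to arbitrary designs. It gives rates up to constants and does not identify a limit experiment.

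### 3.3 The invariant posterior

Let $\Pi$ be a prior for $(\sigma_u^2,\sigma_v^2)$ on $(0,\infty)^2$. Let $\Pi(\cdot\mid W)$ be the posterior formed from the density of $W$, with the inefficiencies and the GP frontier integrated out.

**Theorem 4 (Optimal posterior contraction).** *Suppose the true value $\theta_0$ has positive coordinates. Suppose $\Pi$ has a bounded density that is positive and continuous at the true squared scales. Along any sequence of designs with $S_*\to\infty$, and for every $L_n\to\infty$,*
$$
E_{\theta_0}\Pi\{\rho(\theta,\theta_0)>L_n\mid W\}\to0.
$$
*In particular, the posterior for $\sigma_u$ contracts at rate $S_*^{-1/2}$.*

*Proof.* See Appendix B.3.

The independent inverse-gamma priors of Nie, Pan and Zhang (2026) meet these conditions. By Theorem 3, the condition on the design cannot be weakened and the rate cannot be improved in the minimax sense. The result does not cover estimation of the kernel parameters.

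## 4 Dimension thresholds

Throughout this section, $K=0$. A *two-way design* is spanned by unit and period indicators, with any pattern of missing or repeated cells. The second index may equally represent a manager or an employer.

### 4.1 Bounds for the effective sample sizes

**Proposition 3 (Geometry of $S_k$).**

1) *For every $k\ge2$, $S_k\ge k2^{-k}(n-2q)$.*

2) *For even $k$, $r^k/n^{k-1}\le\sum_iM_{ii}^k\le S_k\le\sum_iM_{ii}^{k-1}$.*

3) *In every two-way design, $S_4\ge r^3/(3n^2)$.*

4) *Adding a column to $D$ lowers $S_k$ by an amount between $0$ and $k$.*

*Proof.* See Appendix C.1.

Part 1 is an averaged form of diagonal dominance. The related condition that every leverage be below one half is used to invert $M^{\odot2}$ in robust variance estimation (Cattaneo, Jansson and Newey, 2018). Here only the average leverage matters. Part 2 and Theorem 2 show that leverages alone decide the symmetric case: the condition is $\sum_iM_{ii}^k\to\infty$ for every $k$.

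In a balanced $N\times T$ two-way panel, $M$ is the Kronecker product of two centering matrices. Hence $S_k=s_k(N)s_k(T)$, where
$$
s_3(T)=\frac{(T-1)(T-2)}{T},\qquad s_4(T)=\frac{(T-1)(T^2-3T+3)}{T^2}.
$$
Inefficiency is therefore estimable whenever $N,T\ge2$ and $NT\to\infty$. The error distribution is estimable over $\mathcal G$ exactly when $(N-2)(T-2)\to\infty$, since $n-2q=(N-2)(T-2)-2$ and $S_3\le(N-2)(T-2)$.

### 4.2 How many fixed effects can be eliminated

**Theorem 5 (Sharp thresholds).** *Fix a sequence of integers $1\le q=q_n<n$. In each row below, the target is estimable along every sequence of designs of the stated type and rank $q_n$ if and only if the condition holds.*

| | Target | Designs | Condition |
|---|---|---|---|
| 1 | Mean-zero $G$ with finite variance | all | $q/n\to0$ |
| 2 | $G\in\mathcal G$ | all | $n-2q\to\infty$ |
| 3 | Symmetric $G\in\mathcal G$ | all | $\log(n-q)/\log n\to1$ |
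| 4 | $\sigma_u$, as in Theorem 3 | all | $(n-q)/n^{3/4}\to\infty$ |
| 5 | $\sigma_u$, as in Theorem 3 | two-way | $(n-q)/n^{2/3}\to\infty$ |

*Proof.* See Appendix C.2.

Sufficiency in row 1 is due to Bickel and Freedman (1983). Necessity in that row shows that row 2 needs some restriction such as moment determinacy. Rows 3–5 allow $q/n\to1$.

Row 5 separates identification from estimation. There are two-way designs with about $n^{2/3}$ residual degrees of freedom in which the scales are identified at every $n$ and the total error variance is estimable. Yet no procedure consistently separates inefficiency from noise in those designs.

### 4.3 A nonrandom unknown frontier

**Corollary 2 (Smooth frontiers).** *Replace $f_X$ in (1) by $[f(x_1),\ldots,f(x_n)]'$. Here the $x_i\in[0,1]^p$ are arbitrary, and $f$ is unknown with Hölder norm of order $\beta>0$ at most a fixed constant. Compute $S_k$ from $D$ alone. There is a constant $C_0$, depending only on $k$, $p$ and $\beta$, with the following properties.*

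1) *If $S_k\ge C_0n^{p/(2\beta)}$, the minimax risk for $\kappa_k$ over $(\delta,f,G\in\mathcal G_1)$ has order $1/S_k$.*

2) *If $S_*\ge C_0n^{p/(2\beta)}$, the minimax risk for $\sigma_u$ over $(\delta,f,\theta\in\Theta(s))$ has order $1/S_*$ for fixed $s>0$.*

*Proof.* See Appendix C.3.

The frontier need not be identified separately from the fixed effects. The smoothness requirement is sufficient and is not claimed to be sharp.

## 5 Conclusion

The sums $S_k=\sum_{i,j}M_{ij}^k$ determine how much of the error distribution survives the elimination of fixed effects. Each gives the minimax rate for one cumulant. Together they decide whether the distribution is estimable, and $S_3+S_4$ decides whether inefficiency can be separated from noise. They can be computed before any outcome is observed, so the cost of an additional set of fixed effects can be assessed in advance.

The results assume independent and identically distributed errors and a known design. They do not provide exact efficiency constants or a convergence rate for the distribution estimator.

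## Appendix A. Proofs for Section 2

In all appendices, $c$ and $C$ are positive constants that may change from line to line and never depend on the design.

### A.1 Lemmas

The definition of $M$ gives $MD=0$, $0\preceq M\preceq I_n$, and $M(I_n+K)M=M$. By the Schur product theorem, a Hadamard product of positive semidefinite matrices is positive semidefinite and is monotone in each factor. Hence, for $k\ge2$,
$$
0\preceq M^{\odot k}\preceq I_n,\qquad \|a_k\|^2=\mathbf 1_n'(M^{\odot k})^2\mathbf 1_n\le S_k\le S_2. \tag{A.1}
$$
The last inequality uses $|M_{ij}|\le1$.

Let $X$ have formal cumulant series $\Lambda(t)$. Its Appell polynomials $Q_k[X]$ are the random variables defined by $\sum_kQ_k[X]t^k/k!=\exp\{tX-\Lambda(t)\}$. They have mean zero for $k\ge1$. The multinomial expansion in the next proof is standard; see Avram and Taqqu (1987).

**Lemma 1 (Moments of Appell sums).** *Let $\xi_1,\ldots,\xi_d$ be independent with all moments, and let $B$ be an $n\times d$ matrix. For $k\ge1$, $m\ge2$, and $w\in\mathbb R^n$,*
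$$
\Big\|\sum_iw_iQ_k[(B\xi)_i]\Big\|_m^2\le C\,w'(BB')^{\odot k}w.
$$
*The constant depends only on $k$, $m$, and an upper bound on $\max_lE|\xi_l|^{km}$.*

*Proof.* **Step 1 (Expand in the independent coordinates).** For a multi-index $\nu$, let $Q_\nu=\prod_lQ_{\nu_l}[\xi_l]$ and $T_\nu=\sum_iw_i\prod_lB_{il}^{\nu_l}$. By independence, the generating series for $(B\xi)_i$ factors over $l$. Therefore
$$
\sum_iw_iQ_k[(B\xi)_i]=\sum_{|\nu|=k}\binom k\nu T_\nu Q_\nu.
$$
The multinomial theorem gives $\sum_{|\nu|=k}\binom k\nu T_\nu^2=w'(BB')^{\odot k}w$. Since $\binom k\nu\le k!$, it suffices to prove that, for arbitrary coefficients,
$$
\Big\|\sum_{|\nu|=k}x_\nu Q_\nu\Big\|_m^2\le C\sum_{|\nu|=k}x_\nu^2. \tag{A.2}
$$

**Step 2 (Induct on the degree).** The case $k=0$ is trivial. For $k\ge1$, group the terms by the largest $l$ with $\nu_l>0$. The sum becomes $\sum_lX_l$, where $X_l=\sum_{j=1}^kQ_j[\xi_l]Y_{l,j}$. Each $Y_{l,j}$ is a sum of the same form, of degree $k-j$, in $\xi_1,\ldots,\xi_{l-1}$.

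The $X_l$ are martingale differences, so $\|\sum_lX_l\|_m^2\le C\|\sum_lX_l^2\|_{m/2}$ by Burkholder (1973). Minkowski's inequality and independence give
$$
\Big\|\sum_lX_l\Big\|_m^2\le C\sum_l\|X_l\|_m^2\le C\sum_{l,j}\|Y_{l,j}\|_m^2.
$$
Each coefficient $x_\nu$ occurs in exactly one $Y_{l,j}$. The induction hypothesis proves (A.2). ∎

**Lemma 2 (Gaussian smoothing of contrasts).** *Let $\sigma>0$, let $Z\sim N(0,\sigma^2I_n+K)$, and let $F\subset\mathbb R^r$ be a Borel set. Put $h(x)=\Pr\{R'(x+Z)\in F\}$. For all $k\ge1$ and $x,w\in\mathbb R^n$,*
$$
\Big|\sum_iw_i\,\partial_i^kh(x)\Big|\le\tfrac12\max(1,\sigma^{-k})\,\big(k!\,w'M^{\odot k}w\big)^{1/2}.
$$

*Proof.* **Step 1 (Differentiate the Gaussian density).** As a Gaussian convolution of a bounded function, $h$ is smooth with bounded derivatives. Let $P=R\{R'(\sigma^2I_n+K)R\}^{-1}R'$, so that $PZ\sim N(0,P)$. Adding $t$ to $x_i$ multiplies the density of the contrasts by
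$$
L_i(t)=\exp\{t(PZ)_i-t^2P_{ii}/2\}.
$$
Thus $\partial_i^kh(x)=E[\mathbf 1\{R'(x+Z)\in F\}H_i]$, where $H_i=L_i^{(k)}(0)$.

**Step 2 (Compute the covariance).** We have $EL_i(t)=1$ and $EL_i(t)L_j(t')=\exp(tt'P_{ij})$. Hence $EH_i=0$ and $EH_iH_j=k!P_{ij}^k$. An indicator has standard deviation at most $1/2$, so the Cauchy–Schwarz inequality gives the bound $\frac12(k!\,w'P^{\odot k}w)^{1/2}$. Finally, $P\preceq\max(1,\sigma^{-2})M$, and Hadamard powers preserve this order. ∎

**Lemma 3 (Reduction to contrasts).** *Suppose $d_{TV}(\mathsf P_G,\mathsf P_{G'})\le1/2$ and $d(\vartheta(G),\vartheta(G'))=2\eta$. Every estimator based on $y$ satisfies*
$$
\max_{H\in\{G,G'\}}\ \sup_\delta\ \Pr\nolimits_{\delta,H}\{d(\widehat\vartheta,\vartheta(H))\ge\eta\}\ge1/4.
$$

*Proof.* Let $X$ and $\widetilde X$ have the laws of $f_X+\varepsilon$ under $G$ and $G'$. Couple them so that $R'X=R'\widetilde X$ with probability at least $1/2$. On that event, $X-\widetilde X\in\mathcal C(D)$.

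Draw $\delta\sim N(0,VI_q)$ independently. Given a pair $(X,\widetilde X)$ in that event, the total variation distance between the laws of $D\delta+X$ and $D\delta+\widetilde X$ tends to zero as $V\to\infty$. By dominated convergence, the two mixture laws of $y$ are at distance at most $1/2+o(1)$. The two error events cover the sample space, so their respective mixture probabilities sum to at least $1/2-o(1)$. ∎

### A.2 Proof of Proposition 1

**Step 1 (Construct a signed kernel).** For $0\le\lambda\le\lambda_0\le1$, define
$$
\psi_\lambda(t)=\exp\Big\{-\frac{t^2}2-\lambda_0t^{2k}+\lambda\frac{(\mathrm it)^k}{k!}\Big\},\qquad
g_\lambda(x)=\frac1{2\pi}\int e^{-\mathrm itx}\psi_\lambda(t)\,dt.
$$
The function $g_\lambda$ is real and integrates to one, but it may change sign. On the strip $|\operatorname{Im}z|\le2$, the quantity $-\operatorname{Re}z^{2k}+|z|^k$ is bounded above. Hence $|\psi_\lambda(z)|\le Ce^{-(\operatorname{Re}z)^2/2}$ there, uniformly in $\lambda$ and $\lambda_0$.

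Move the contour to $\operatorname{Im}z=-2\operatorname{sign}(x)$. This shows that $g_\lambda$ and each of its derivatives are $O(e^{-2|x|})$, uniformly in $\lambda$. With $\varphi$ the standard normal density, dominated convergence on the shifted contours also gives
$$
|g_\lambda(x)-\varphi(x)|\le\eta(\lambda_0)e^{-2|x|},\qquad \eta(\lambda_0)\to0\ \text{ as }\lambda_0\to0.
$$

**Step 2 (Restore positivity).** Let $\ell(x)=e^{-|x|}/2$ and $p_\lambda=\ell*g_\lambda$. Since $e^{-|t|}\le\ell(x-t)/\ell(x)\le e^{|t|}$,
$$
|p_\lambda-\ell*\varphi|\le2\eta(\lambda_0)\,\ell,\qquad \ell*\varphi\ge\ell\int e^{-|t|}\varphi(t)\,dt\ge\ell/3.
$$
Fix $\lambda_0>0$ with $\eta(\lambda_0)\le1/6$. Then $0\le p_\lambda\le2\,\ell*\varphi$. Thus $p_\lambda$ is a probability density with characteristic function $\psi_\lambda(t)/(1+t^2)$.

Let $G_\lambda$ be the law of $\sigma(\xi+Z_0)$, where $\xi$ has density $p_\lambda$ and $Z_0$ is an independent standard normal variable. The bound on $p_\lambda$ lets us fix $\sigma\in(0,1]$ so that every $G_\lambda$ lies in $\mathcal G_1$. The claims about cumulants and symmetry follow from the characteristic function.

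**Step 3 (Differentiate along the family).** Fourier inversion gives $\partial_\lambda p_\lambda=(-1)^kp_\lambda^{(k)}/k!$. Each derivative of $p_\lambda$ is $O(e^{-|x|})$, uniformly in $\lambda$. Take $h$ from Lemma 2, and now let $\xi$ be a vector of $n$ independent draws from $p_\lambda$. Then $\mathsf P_{G_\lambda}(F)=Eh(\sigma\xi)$. Differentiating the product density and integrating by parts gives
$$
\Big|\frac{d}{d\lambda}\mathsf P_{G_\lambda}(F)\Big|=\frac{\sigma^k}{k!}\Big|E\sum_i(\partial_i^kh)(\sigma\xi)\Big|\le\tfrac12S_k^{1/2}.
$$
Integrate over $\lambda$ and take the supremum over $F$. ∎

### A.3 Proof of Theorem 1

**Step 1 (Bound the equations at the true cumulants).** Write $f_X=K^{1/2}Z$ with $Z$ standard normal. Then $e=B\xi$, where $B=[M,\,MK^{1/2}]$ and $\xi=(\varepsilon',Z')'$. Moreover, $BB'=M$ and $A_{k,i}(\kappa)=Q_k[e_i]$. Lemma 1 and (A.1) give, for $j\ge1$,
$$
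\Big\|\sum_iA_{k,i}(\kappa)\Big\|_m\le CS_k^{1/2},\qquad \Big\|\sum_iw_iA_{j,i}(\kappa)\Big\|_m\le C\|w\|. \tag{A.3}
$$

**Step 2 (Expand the estimating equation).** We prove part 1 by induction on $k$, for all $m$ at once. Put $\Delta_j=\kappa_j-\widehat\kappa_j$. By (A.1) and the induction hypothesis,
$$
\|a_j\|\,\|\Delta_j\|_{m'}\le C\qquad\text{for }2\le j<k\text{ and each fixed }m'\ge2. \tag{A.4}
$$
If $S_k<1$, then $\Delta_k=\kappa_k$ and the claim is immediate. Suppose $S_k\ge1$. The series (2) at $\widehat\kappa$ equals the series at $\kappa$ multiplied by $\exp\{\sum_j\Delta_ja_{j,i}t^j/j!\}$. Thus (3) becomes
$$
0=\sum_iA_{k,i}(\kappa)+S_k\Delta_k+\mathcal R_k. \tag{A.5}
$$
Here $\mathcal R_2=0$. In general, $\mathcal R_k$ is a linear combination, with coefficients depending only on $k$, of the terms
$$
\Delta_{j_1}\cdots\Delta_{j_l}\sum_iw_iA_{k-J,i}(\kappa),\qquad w=a_{j_1}\odot\cdots\odot a_{j_l},
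$$
where $l\ge1$, $2\le j_1,\ldots,j_l<k$, and $J=j_1+\cdots+j_l\le k$.

**Step 3 (Bound the remainder).** Suppose first that $J<k$. By (A.3), every fixed $L^{m'}$ norm of the inner sum is at most $C\|w\|\le C\|a_{j_1}\|\cdots\|a_{j_l}\|$.

If $J=k$, then $l\ge2$ and the inner sum equals $\sum_iw_i$. By the Cauchy–Schwarz inequality, its absolute value is at most $\|a_{j_1}\|\cdots\|a_{j_l}\|$.

In either case, Hölder's inequality with $m'=(l+1)m$ and (A.4) bound the $L^m$ norm of the whole term by a constant. Therefore (A.5) gives $S_k\|\Delta_k\|_m\le C(S_k^{1/2}+1)$. Only finitely many moments of $G$ have been used. This proves part 1 and the upper bound in part 2.

**Step 4 (Prove the lower bound).** In Proposition 1, take $\lambda=\lambda_0(1+S_k)^{-1/2}$. The contrast laws are at distance at most $1/2$, while the $k$th cumulants differ by $\sigma^k\lambda$. Lemma 3 gives a risk of at least $\sigma^{2k}\lambda_0^2/\{16(1+S_k)\}$. ∎

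### A.4 Proofs of Theorem 2 and Corollary 1

**Step 1 (Construct the estimator).** For cumulant sequences, let
$$
d_\infty(z,z')=\sum_{k\ge2}2^{-k}\min(1,|z_k-z_k'|).
$$
This metric is separable. Hence there are laws $G^{(1)},G^{(2)},\ldots$ in $\mathcal G$ whose cumulant sequences are dense among those of $\mathcal G$. Let $\widehat G$ be the first of them whose distance from $\widehat\kappa$ is within $1/n$ of the infimum. Then
$$
d_\infty(\kappa(\widehat G),\kappa(G))\le2d_\infty(\widehat\kappa,\kappa(G))+1/n.
$$

**Step 2 (Prove sufficiency).** If all $S_k$ diverge, the right side tends to zero in probability by Theorem 1. Convergence of all cumulants is equivalent to convergence of all moments. For a moment-determinate limit, it implies weak convergence. Together with convergence of second moments, this gives convergence in $\mathcal W_2$. The estimator depends only on $W$, so the convergence is uniform in $\delta$.

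For part 2, use symmetric candidates and replace the odd coordinates of $\widehat\kappa$ by zero in Step 1.

**Step 3 (Prove necessity).** Suppose $S_k\le\bar S$ along a subsequence. Take $\lambda=\lambda_0(1+\bar S)^{-1/2}$ in Proposition 1. The laws $G_0$ and $G_\lambda$ are distinct, fixed members of $\mathcal G_1$, and they are symmetric if $k$ is even. By Lemma 3, no estimator is consistent at both.

**Step 4 (Prove the corollary).** Given $y$, take independent optimal couplings $(X_i,X_i^*)$ of $G$ and $\widehat G$. The differences have mean zero. Therefore
$$
E\Big\{\sum_iw_i(X_i-X_i^*)\Big\}^2=\|w\|^2\,\mathcal W_2(\widehat G,G)^2,
$$
and the claim follows from Step 2. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 2

**Step 1 (Obtain an exact cumulant expansion).** We use the construction of Stein kernels in Courtade, Fathi and Pananjady (2019), iterated as in Fathi (2021). A log-concave law satisfies a Poincaré inequality, $\operatorname{Var}\phi(\zeta)\le CE\phi'(\zeta)^2$ (Bobkov, 1999).

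Consider smooth functions $\phi$ whose derivatives of all orders grow at most polynomially. If $g(\zeta)$ is centered and square integrable, then $\phi'\mapsto Eg(\zeta)\phi(\zeta)$ is a bounded linear functional in $L^2$. The Riesz theorem supplies a square-integrable $\tau$ with $Eg\phi=E\tau\phi'$.

Apply this to $g(\zeta)=\zeta$ to obtain $\tau_1$. Taking $\phi(x)=x$ and $\phi(x)=x^2/2$ gives $E\tau_1=\chi_2$ and $E\tau_1\zeta=\chi_3/2$. Next apply it to $\tau_1-\chi_2$ to obtain $\tau_2$, which has mean $\chi_3/2$. Finally apply it to $\tau_2-\chi_3/2$ to obtain $\tau_3$. Combining the three identities gives
$$
E\zeta\phi(\zeta)=\chi_2E\phi'(\zeta)+\tfrac12\chi_3E\phi''(\zeta)+E\tau_3(\zeta)\phi'''(\zeta),\qquad E\tau_3^2<\infty. \tag{B.1}
$$

**Step 2 (Vary inefficiency at fixed total variance).** Assume without loss of generality that $\sigma_u\ge\sigma_u'$. For $s\in[\sigma_u',\sigma_u]$, set $\sigma(s)^2=\kappa_2(\theta)-\chi_2s^2$, which is at least $b^2$. Let $h_s$ be the function in Lemma 2 with $\sigma=\sigma(s)$, and now let $\zeta$ denote the vector $(\zeta_1,\ldots,\zeta_n)'$. The probability of $\{W\in F\}$ at $(s,\sigma(s))$ is $Eh_s(s\zeta)$.

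The heat equation gives $\partial_sh_s=-\chi_2s\sum_i\partial_i^2h_s$. Apply (B.1) to each coordinate, conditionally on the others. The second derivatives cancel, leaving
$$
\begin{aligned}
\frac d{ds}Eh_s(s\zeta)&=E\sum_i\zeta_i(\partial_ih_s)(s\zeta)-\chi_2s\,E\sum_i(\partial_i^2h_s)(s\zeta)\\
&=\tfrac12\chi_3s^2E\sum_i(\partial_i^3h_s)(s\zeta)+s^3E\sum_i\tau_3(\zeta_i)(\partial_i^4h_s)(s\zeta).
\end{aligned}
$$
Lemma 2 holds for all $(x,w)$, so it applies at $x=s\zeta$ with $w_i=\tau_3(\zeta_i)$. Since $M_{ij}^4\ge0$,
$$
E\sum_{i,j}\tau_3(\zeta_i)\tau_3(\zeta_j)M_{ij}^4\le S_4E\tau_3^2.
$$
The derivative is therefore at most $C(s^2S_3^{1/2}+s^3S_4^{1/2})$ in absolute value. Because $\chi_3$ and $\chi_4$ are nonzero, its integral is at most $C\sum_{k=3}^4S_k^{1/2}|\kappa_k(\theta)-\kappa_k(\theta')|$.

**Step 3 (Vary the noise variance).** Keep $s=\sigma_u'$ and move the noise variance from $\sigma(\sigma_u')^2$ to $\sigma_v'^2$. This segment has length $|\kappa_2(\theta)-\kappa_2(\theta')|$ and stays at or above $b^2$. Along it, the derivative of the probability is $\frac12E\sum_i\partial_i^2h$, which Lemma 2 bounds by $CS_2^{1/2}$. Add the two bounds and take the supremum over $F$. ∎

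### B.2 Proof of Theorem 3

**Step 1 (Prove the upper bound).** Let $H^2=\sum_{k=3}^4S_k(\widehat\kappa_k-\kappa_k)^2$. Theorem 1 gives $EH^2\le C$ on $\Theta(0)$. The definition of $\widehat\sigma_u$ and the triangle inequality give
$$
S_k^{1/2}|\chi_k|\,|\widehat\sigma_u^k-\sigma_u^k|\le2H,\qquad k=3,4.
$$
For $x,z\ge0$, we have $|x^k-z^k|\ge\max\{|x-z|^k,\ z^{k-1}|x-z|\}$. Also $|\widehat\sigma_u-\sigma_u|\le\bar\sigma$. Hence $|\widehat\sigma_u-\sigma_u|\le C(1+H)\epsilon_n(\sigma_u)$. The function $\epsilon_n$ is nonincreasing, so the upper bound follows.

**Step 2 (Prove the lower bound).** Let $0<\eta\le c_1\epsilon_n(s)$ with $c_1\le1$. Compare
$$
\theta=\Big(s,\ \big[1+\chi_2\{(s+\eta)^2-s^2\}\big]^{1/2}\Big),\qquad \theta'=(s+\eta,\,1).
$$
For small $c_1$, both points lie in $\Theta(s)$. Their total variances agree. For $k=3,4$,
$$
S_k^{1/2}\{(s+\eta)^k-s^k\}\le CS_k^{1/2}(s^{k-1}\eta+\eta^k)\le Cc_1.
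$$
By Proposition 2, a sufficiently small $c_1$ makes the distance between the contrast laws at most $1/2$. Lemma 3 with $\eta=c_1\epsilon_n(s)$ proves the lower bound.

**Step 3 (Characterize estimability).** If $S_*\to\infty$, then $\epsilon_n(0)\to0$ and Step 1 applies. If $S_*$ is bounded along a subsequence, then $\epsilon_n(s)$ is bounded away from zero along it. Step 2 then applies with a fixed $\eta$, and no estimator is consistent at both fixed points. ∎

### B.3 Proof of Theorem 4

The proof follows the testing method of Le Cam (1973). Write $\rho=\rho(\theta,\theta_0)$ and $\pi_n=(S_2S_*)^{-1/2}$. By (A.1), $S_*\le2S_2$. Thus $S_2\to\infty$ and $\pi_n\ge c/S_2$.

**Step 1 (Bound the prior mass).** Use the coordinates $(\kappa_2,\sigma_u^2)$, which have unit Jacobian relative to the squared scales. Let
$$
\bar\rho^2=S_2\{\kappa_2(\theta)-\kappa_2(\theta_0)\}^2+S_*(\sigma_u^2-\sigma_{u,0}^2)^2.
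$$
For $k=3,4$, we have $|\sigma_u^k-\sigma_{u,0}^k|\ge\sigma_{u,0}^{k-2}|\sigma_u^2-\sigma_{u,0}^2|$. Hence $\rho\ge c\bar\rho$ everywhere. Near $\theta_0$, also $\rho\le C\bar\rho$. The area formula for an ellipse gives
$$
\Pi(\rho\le t)\le Ct^2\pi_n\quad(t>0),\qquad \Pi(\rho\le\eta)\ge c\eta^2\pi_n. \tag{B.2}
$$
The second bound holds for fixed $\eta\in(0,1]$ and large $n$, because the ellipse shrinks to $\theta_0$.

**Step 2 (Construct a test).** Let $\widehat\rho(\theta)^2=\sum_{k=2}^4S_k\{\widehat\kappa_k-\kappa_k(\theta)\}^2$. Fix $L\ge1$ and set $\phi=\mathbf 1\{\widehat\rho(\theta_0)>L/2\}$. Theorem 1 gives $E_{\theta_0}\phi\le CL^{-2}$. Put $\bar\kappa=2\kappa_2(\theta_0)+1$.

Suppose $\rho>L$ and $\kappa_2(\theta)\le\bar\kappa$. Then $\phi=0$ implies $\widehat\rho(\theta)\ge\rho/2$. The error moments are uniformly bounded in this region, so Theorem 1 with $m=4$ gives $E_\theta(1-\phi)\le C\rho^{-4}$.

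Suppose instead that $\kappa_2(\theta)>\bar\kappa$. For large $n$, $\phi=0$ implies $\widehat\kappa_2\le\bar\kappa/2<\kappa_2(\theta)/2$. In the notation of Appendix A.3, the coordinates of $\xi/\kappa_2(\theta)^{1/2}$ have uniformly bounded moments. Lemma 1 and (A.5) therefore give $\|\widehat\kappa_2-\kappa_2(\theta)\|_4\le C\kappa_2(\theta)S_2^{-1/2}$. Hence $E_\theta(1-\phi)\le CS_2^{-2}=o(\pi_n)$.

Summing (B.2) over the shells $2^jL<\rho\le2^{j+1}L$ yields
$$
\int_{\rho>L}E_\theta(1-\phi)\,d\Pi\le\{CL^{-2}+o(1)\}\pi_n. \tag{B.3}
$$

**Step 3 (Compare with nearby parameters).** Let $\Psi=(1-\phi)\Pi(\rho>L\mid W)$, which lies in $[0,1]$. By the definition of the posterior, $\int E_\theta\Psi\,d\Pi$ equals the left side of (B.3). For large $n$, the noise scale is bounded away from zero on $\{\rho\le\eta\}$. There Proposition 2 gives $E_{\theta_0}\Psi\le E_\theta\Psi+C\eta$. Average over this set and use (B.2) to obtain
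$$
\limsup_nE_{\theta_0}\Pi(\rho>L\mid W)\le C(L^{-2}+\eta+L^{-2}\eta^{-2}).
$$
Take $\eta=L^{-2/3}$ and let $L\to\infty$. The rate for $\sigma_u$ follows from $\rho\ge c\bar\rho$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 3

**Step 1 (Compare the diagonal with the rest of each row).** Since $M$ is a projection, $\sum_{j\ne i}M_{ij}^2=M_{ii}(1-M_{ii})\le1/4$. Hence $\sum_{j\ne i}|M_{ij}|^k\le2^{-k}$. Convexity of $x^k$ on $[0,1]$ gives
$$
\sum_jM_{ij}^k\ge M_{ii}^k-2^{-k}\ge k2^{1-k}(M_{ii}-1/2).
$$
Sum over $i$ and use $\operatorname{tr}M=n-q$. This proves part 1.

**Step 2 (Treat even orders).** The first two inequalities in part 2 follow from Jensen's inequality and $M_{ij}^k\ge0$. Positive semidefiniteness gives $M_{ij}^{k-2}\le(M_{ii}^{k-2}+M_{jj}^{k-2})/2$. Multiply by $M_{ij}^2$, sum, and use $\sum_jM_{ij}^2=M_{ii}$ to obtain the third.

**Step 3 (Decompose a two-way design into chains).** Form the bipartite multigraph whose vertices are units and periods and whose edges are observations. The space $\mathcal C(D)^\perp$ consists of edge weights that sum to zero at each vertex. Its dimension $r$ is the cycle rank: edges minus vertices plus components.

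Repeatedly delete edges at vertices of degree one, and discard isolated vertices. The deleted edges have zero rows in $R$. Divide the remaining edges into chains. A chain is either a maximal path through vertices of degree two, possibly with equal endpoints, or a component that is a cycle. At a vertex of degree two, the two weights are opposite. The rows of $R$ therefore agree up to sign along a chain.

A component that is a cycle has one chain and cycle rank one. In any other component, replace each chain by one edge. The resulting multigraph has minimum degree at least three. If it has $E$ edges, it has at most $2E/3$ vertices, so its cycle rank exceeds $E/3$. Hence there are at most $3r$ chains in total.

**Step 4 (Apply Hölder's inequality).** Let chain $l$ have $L_l$ edges. Within it, all $|M_{ij}|$ equal a common value $\mu_l$. Thus $\sum_lL_l^2\mu_l^4\le S_4$, and
$$
r=\sum_lL_l\mu_l\le\Big(\sum_lL_l^2\mu_l^4\Big)^{1/4}\Big(\sum_lL_l\Big)^{1/2}(3r)^{1/4}\le S_4^{1/4}n^{1/2}(3r)^{1/4}.
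$$
This proves part 3.

**Step 5 (Add a column).** If the column enlarges $\mathcal C(D)$, the new projection is $\widetilde M=M-ww'$ for a unit vector $w$. Factoring each difference of $k$th powers gives
$$
S_k-\widetilde S_k=\sum_{l=0}^{k-1}w'\big(M^{\odot l}\odot\widetilde M^{\odot(k-1-l)}\big)w.
$$
Each matrix in this sum lies between $0$ and $I_n$. This proves part 4. ∎

### C.2 Proof of Theorem 5

**Step 1 (Prove sufficiency).** Rows 2–5 follow from Proposition 3 and Theorems 2 and 3. For row 1, the squared $\mathcal W_2$ distance between the empirical laws of $M\varepsilon$ and $\varepsilon$ is at most $\|(I_n-M)\varepsilon\|^2/n$. This has mean $\kappa_2q/n$, and the empirical law of $\varepsilon$ is consistent.

For necessity, it suffices to construct designs along a subsequence on which the stated condition fails.

**Step 2 (Row 1).** Suppose $q\ge n/T$ for a fixed integer $T$. Partition the observations into $q$ groups of size at most $T$, with one effect per group. We use a construction known for higher-order autocorrelations (Yellott and Iverson, 1992).

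Let $g$ be the density proportional to $\{\sin(x/4)/x\}^4$. Its characteristic function $\widehat g$ vanishes outside $[-1,1]$. For $\omega>T$, the functions $g(x)(1\pm\cos\omega x)$ are distinct symmetric densities with finite variance. Their characteristic functions are
$$
\phi_\pm(t)=\widehat g(t)\pm\tfrac12\{\widehat g(t-\omega)+\widehat g(t+\omega)\}.
$$
The contrast law is determined by the products $\prod_i\phi_\pm(t_i)$ over each group, subject to $\sum_it_i=0$.

Expand such a product into terms indexed by $b_i\in\{-1,0,1\}$. A nonzero term requires $|t_i-b_i\omega|\le1$ for every $i$. This forces $\omega|\sum_ib_i|\le T$, and hence $\sum_ib_i=0$. An even number of the $b_i$ are then nonzero, so the term does not depend on the choice of sign. The two contrast laws coincide, and Lemma 3 applies.

**Step 3 (Row 2).** Suppose $n-2q$ is bounded above, and again use group effects. Singletons and pairs contribute zero to $S_3$. If $n<2q$, take $n-q$ pairs and $2q-n$ singletons, so that $S_3=0$. Otherwise take $q-1$ pairs and one group of size $n-2q+2$, so that $S_3\le n-2q+1$. Theorem 2 rules out estimability.

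**Step 4 (Rows 3 and 5).** For $r\le n/4$, let $L=2\lfloor n/(2r)\rfloor$, so that $L\ge n/(2r)$. Join $r$ cycles of length $L$ at one vertex, and attach the remaining $n-rL$ edges as leaves. This is a two-way design with cycle rank $r$. Its projection has $r$ blocks of size $L$, with entries $(-1)^{i+j}/L$, and is zero elsewhere. Hence
$$
S_k=0\quad(k\text{ odd}),\qquad S_k=rL^{2-k}\quad(k\text{ even}).
$$
If $r\le n^{1-\eta}$ for some $\eta>0$, then $S_k$ is bounded for a sufficiently large even $k$. If $r\le Cn^{2/3}$, then $S_*\le4r^3/n^2$ is bounded. Apply Theorems 2 and 3, respectively.

**Step 5 (Row 4).** Suppose $r\le Cn^{3/4}$ and put $m=\lfloor n/2\rfloor$. For large $n$, let $P$ be a uniformly distributed projection of rank $r$ on $\mathbb R^m$. Then $P_{11}$ has the beta distribution with parameters $r/2$ and $(m-r)/2$. Hence $EP_{11}^4\le\{(r+6)/m\}^4$.

Given $P_{11}$, the rest of the first row is uniform on a sphere in $\mathbb R^{m-1}$ of radius at most one. Its fourth powers have expected sum at most $3/(m+1)$. Some realization therefore satisfies
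$$
\sum_{i,j}P_{ij}^4\le(r+6)^4/m^3+3.
$$
Set
$$
M=P\otimes\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
$$
adding a zero row and column if $n$ is odd. This projection has rank $r$ and annihilates $\mathbf 1_n$. Take the columns of $D$ to be a basis of its kernel. Then $S_3=0$ and $S_4$ is bounded, so Theorem 3 rules out estimability. ∎

### C.3 Proof of Corollary 2

**Step 1 (Enlarge the design).** Piecewise Taylor polynomials on cubes of side about $n^{-1/(2\beta)}$ approximate $f$ uniformly within $Cn^{-1/2}$. They lie in a linear space of dimension $J\le C_{p,\beta}n^{p/(2\beta)}$. Append a basis of this space to $D$, dropping redundant columns, and let $\widetilde M$ be the new projection. Then $b=\widetilde Mf_X$ satisfies $\|b\|\le C$.

Proposition 3 gives $\widetilde S_k\ge S_k-kJ$. For large $C_0$, it follows that $\widetilde S_k\ge S_k/2$ in part 1 and $\widetilde S_*\ge S_*/2$ in part 2.

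**Step 2 (Absorb the approximation error).** Compute the estimators from $e=\widetilde M\varepsilon+b$. The vector $b$ multiplies the series (2) by $\exp(tb_i)$. In Appendix A.3, this permits the additional index $j=1$ in $\mathcal R_k$, with $a_1=b$ and $\Delta_1=1$. Condition (A.4) holds for this index, so the remainder bound is unchanged.

Part 1 of Theorem 1 therefore holds with $\widetilde S_k$, and so does Step 1 of Appendix B.2. These give the upper bounds. The lower bounds follow by taking $f=0$. ∎
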